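# GENERIC WELL-POSEDNESS AND CONVERGENCE OF REGULARIZED TIME-STEPPING FOR LIPSCHITZ $P_0$ DIFFERENTIAL VARIATIONAL INEQUALITIES OVER COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang showed that bounded Tikhonov regularized time-stepping approximations of a $P_0$-function differential variational inequality (DVI) have a weakly convergent subsequence. To identify the limit as a solution, they assumed that the multipliers converge strongly. We prove that this assumption holds for almost every input. Let the feasible set be a product of compact convex sets, let the data be Lipschitz in the state and the multiplier, and fix the initial state. For each $\alpha<1$ and almost every $\alpha$-Hölder input to the variational inequality, in the sense of prevalence, the DVI has exactly one weak solution. Every trajectory with residual $\varepsilon$ is within $O(\varepsilon^\theta)$ of it for all $\theta<1$, and the method converges strongly with no relation between the stepsize $h$ and the regularization parameter $\mu$. If the data are also Lipschitz in time, an explicit and arbitrarily small random input gives the error $O((h+\mu)^\theta)$ almost surely. The solution sets of the variational inequality may be nonconvex, and the dynamics may be nonlinear in the multiplier. The range $\alpha<1$ is sharp, since convergence and uniqueness can each fail on a ball of Lipschitz inputs. The $P_0$ property is necessary if generic uniqueness is to hold for all product subsets, subintervals and initial states.

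**Keywords:** differential variational inequalities, $P_0$-function, Tikhonov regularization, error bound, prevalence, regularization by noise.

**AMS Subject Classifications:** 90C33, 34A60, 65L20, 60H50

## 1. Introduction.

For a nonempty closed convex set $\Omega\subseteq R^m$, let $\mathcal N_\Omega(y)$ be its normal cone at $y$ and $\Pi_\Omega$ the Euclidean projection onto it. The variational inequality defined by $H:\Omega\to R^m$ has the solution set
$$\mathrm{SOL}(\Omega,H)=\{y\in\Omega:\ -H(y)\in\mathcal N_\Omega(y)\}.$$
We consider the differential variational inequality
$$\begin{cases}\dot x(t)=F(t,x(t),y(t))\\ y(t)\in \mathrm{SOL}(\Omega,\,G(t,x(t),\cdot)+w(t))\\ x(0)=x^0,\quad t\in[0,T].\end{cases}\tag{1.1}$$
We call $x$ the state, $y$ the multiplier, and $w\in\mathcal C:=C([0,T];R^m)$ the input. The choice
$$\Omega=R^m_+,\qquad F=Ax+By+f(t),\qquad G=Qx+My\tag{1.2}$$
gives a linear complementarity system (LCS), with $w$ as the usual forcing term in the complementarity condition.

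Throughout, $\Omega=\prod_{\nu=1}^N\Omega_\nu$ with nonempty closed convex factors. As in [9], $H$ is a $P_0$-function on $\Omega$ if for all distinct $y,v\in\Omega$ there is an index $\nu$ with
$$y_\nu\ne v_\nu\quad\text{and}\quad (y_\nu-v_\nu)^T(H_\nu(y)-H_\nu(v))\ge0 .$$
We use the following assumptions.

**(A1)** $F$ and $G$ are continuous on $[0,T]\times R^n\times\Omega$. There is $L\ge1$ such that $\|F(t,x,y)-F(t,x',y')\|\le L(\|x-x'\|+\|y-y'\|)$, and the same holds for $G$.

**(A2)** $G(t,x,\cdot)$ is a $P_0$-function on $\Omega$ for every $(t,x)$.

**(A3)** $\Omega$ is compact.

With $h=T/N_h$, $t_i=ih$ and $\vartheta\in[0,1]$, the regularized time-stepping method of Chen and Wang [4] is
$$\begin{aligned}x^{i+1}&=x^i+hF(t_{i+1},\vartheta x^i+(1-\vartheta)x^{i+1},y^{i+1}),\\ y^{i+1}&\in\mathrm{SOL}(\Omega,\,G(t_{i+1},x^{i+1},\cdot)+w(t_{i+1})+\mu I).\end{aligned}\tag{1.3}$$
By [4, Theorem 3.2], if the multipliers are bounded, then along a subsequence the states converge uniformly and the multipliers converge weakly. The limit is shown to solve the DVI provided that the multipliers also converge strongly in $L^2$.

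This proviso is the central difficulty. A $P_0$ variational inequality can have a nonconvex solution set, and $F$ can be nonlinear in $y$. Hence neither of the first two lines of (1.1) is preserved by weak limits. Other work avoids the difficulty through additional structure. The general theory of Pang and Stewart [17] takes $F$ affine in $y$ and uses convexity or monotonicity properties. Han, Tiwari, Camlibel and Pang [13] use passivity, Chen and Xiang [5] treat Z-matrices and positive semidefinite matrices, and Huang, Li and Wang [14] study polynomial data. Under (A1)–(A3) alone, these results do not provide even the existence of a solution.

We show that (A1)–(A3) suffice outside a negligible set of inputs. For $\varepsilon\ge0$, call $(x,y)$ an *$\varepsilon$-solution* of (1.1) if $x$ is continuous, $y:[0,T]\to\Omega$ is integrable, and
$$\begin{aligned}\Big\|x(t)-x^0-\int_0^tF(s,x(s),y(s))\,ds\Big\|&\le\varepsilon&&\text{for all }t,\\ \mathrm{dist}\big(-G(t,x(t),y(t))-w(t),\ \mathcal N_\Omega(y(t))\big)&\le\varepsilon&&\text{for almost all }t.\end{aligned}\tag{1.4}$$
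The $0$-solutions are the weak solutions. Let $\mathcal S_\varepsilon(w)$ be the set of $\varepsilon$-solutions, and let $\Delta(\varepsilon,w)$ be its diameter in the norm $\|x\|_C+\|y\|_{L^1}$. We say that (1.1) is *well posed at $w$* if it has exactly one weak solution and $\Delta(\varepsilon,w)\to0$ as $\varepsilon\downarrow0$.

Let $\mathcal C^\alpha$ denote the space of $\alpha$-Hölder inputs, with $\mathcal C^0=\mathcal C$. Our results are as follows.

1. Assume (A1)–(A3) and fix $x^0$. For every $\alpha\in[0,1)$ and almost every $w\in\mathcal C^\alpha$, the DVI is well posed and $\Delta(\varepsilon,w)=O(\varepsilon^\theta)$ for all $\theta<1$ (Theorem 2.6 and Corollary 2.7).
2. For these inputs, the whole family generated by (1.3) converges strongly. If the data are also Lipschitz in time, an explicit random input of arbitrarily small size gives every order below one in $h+\mu$ (Theorem 3.2).
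3. Under (A1) and (A3), assumption (A2) is equivalent to uniqueness for a dense set of inputs, required for all product subsets, subintervals and initial states (Theorem 2.8).
4. The conclusions fail for $\alpha=1$, even for monotone problems (Examples 4.1 and 4.2).

Theorem 3.4 extends the well-posedness and convergence results to unbounded $\Omega$. They hold locally under the hypothesis of [4, Theorem 2.9], and globally under a growth condition that covers (1.2) with $M\in P_0\cap R_0$. We make no claim about a prescribed input such as $w=0$.

It is known that a rough perturbation can restore well-posedness of an equation $\dot x=b(t,x)+\dot w$. Veretennikov [18] treated bounded measurable $b$ and Brownian $w$, and Davie [8] proved uniqueness for almost every individual path. Catellier and Gubinelli [2] developed the theory for fractional Brownian motion. The formulation by prevalence is taken from Galeati and Gubinelli [10], whose Theorem 1 requires $\alpha<1/2$ for a general bounded drift. For Hurst indices above $1/2$, special discontinuous drifts such as the sign function are studied in [1, 19].

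These theorems do not apply to (1.1). Its right-hand side is set-valued, and the input is not added to the state. Our proof rests on the connectedness of approximate solution sets of $P_0$ variational inequalities. Connectedness bounds their diameter by their volume, and the volume can be averaged over the input.

Section 2 proves the error bound and its converse. Section 3 applies the bound to (1.3), and Section 4 contains the examples. We write $\mathbb B_r$ for the closed ball of radius $r$ about the origin, and $v_d$ for the volume of the unit ball of $R^d$, with $v_0=1$.

## 2. Well-posedness for almost every input.

### 2.1. Approximate solutions of a $P_0$ variational inequality.

Let $H:\Omega\to R^m$ be continuous, with normal map
$$\Psi(z)=H(\Pi_\Omega z)+z-\Pi_\Omega z .$$
For $r\ge0$ put
$$Z(r)=\{z\in R^m:\|\Psi(z)\|\le r\},\qquad P(r)=\{y\in\Omega:\mathrm{dist}(-H(y),\mathcal N_\Omega(y))\le r\}.$$
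For $y\in\Omega$, we have $y=\Pi_\Omega z$ exactly when $z-y\in\mathcal N_\Omega(y)$. Therefore
$$P(r)=\Pi_\Omega Z(r).\tag{2.1}$$

The first two parts of the next lemma belong to the theory of weakly univalent maps; see Gowda and Sznajder [11] and [9, Section 3.6]. We include their short proof.

**Lemma 2.1.** *Let $\Omega$ be compact and let $H$ be a continuous $P_0$-function on $\Omega$.*

*(1) For $\mu>0$, the set $\mathrm{SOL}(\Omega,H+\mu I)$ is a singleton.*

*(2) For $r\geq 0$, the sets $Z(r)$ and $P(r)$ are nonempty, compact and connected.*

*(3) If $H$ is $L$-Lipschitz, then for $r>0$,*
$$v_{m-1}\,r^{m-1}\,\mathrm{diam}\,Z(r)\le \mathrm{vol}\,Z((L+2)r).\tag{2.2}$$

*Proof.* The normal map of $H+\mu I$ is $\Psi_\mu=\Psi+\mu\Pi_\Omega$. Suppose that $\Psi_\mu(z)=\Psi_\mu(z')$, and put $y=\Pi_\Omega z$ and $y'=\Pi_\Omega z'$. If $y\ne y'$, take the index $\nu$ given by the $P_0$ property. Monotonicity of $\mathcal N_{\Omega_\nu}$ yields
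$$0=(y_\nu-y'_\nu)^T(\Psi_\mu(z)-\Psi_\mu(z'))_\nu\ge\mu\|y_\nu-y'_\nu\|^2>0 .$$
This is impossible. Hence $y=y'$, and then $z=z'$. Since $\Psi_\mu-I$ is bounded, $\Psi_\mu$ is proper, and it is onto by Brouwer's theorem. Thus it is a homeomorphism of $R^m$, which proves (1).

Let $\Omega\subseteq\mathbb B_R$ and $\mu_k=3^{-k}$. The sets $Z_k=\Psi_{\mu_k}^{-1}(\mathbb B_{r+2R\mu_k})$ are nonempty, compact and connected. They satisfy
$$Z(r+R\mu_k)\subseteq Z_k\subseteq Z(r+3R\mu_k),$$
so they decrease to $Z(r)$. A decreasing intersection of nonempty compact connected sets is nonempty, compact and connected. Together with (2.1), this proves (2).

Both $\Pi_\Omega$ and $I-\Pi_\Omega$ are nonexpansive, so $\Psi$ is $(L+1)$-Lipschitz. Hence $Z((L+2)r)$ contains the ball of radius $r$ about each point of $Z(r)$. Take a segment joining two points of $Z(r)$ at maximal distance. By connectedness, every hyperplane that meets this segment orthogonally also meets $Z(r)$. Its intersection with $Z((L+2)r)$ therefore contains an $(m-1)$-dimensional ball of radius $r$. Fubini's theorem gives (2.2). $\square$

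### 2.2. Admissible random inputs.

The state reacts to the input, and it may steer the variational inequality toward data at which the solution set is large. We need random inputs that cannot be steered in this way at bounded speed.

A Borel map $V:\mathcal C\to C([0,T];R^d)$ is *causal* if, for every $s$, the restriction of $V(w)$ to $[0,s]$ depends only on the restriction of $w$ to $[0,s]$. Let $\mathcal V(\Lambda)$ be the set of causal maps $V:\mathcal C\to\mathcal C$ such that every $V(w)$ is $\Lambda$-Lipschitz and $V(w)(0)$ does not depend on $w$.

**Definition 2.2.** A random element $W$ of $\mathcal C$ is *admissible* if for every $\Lambda>0$ there is $K(\Lambda)<\infty$ such that
$$\mathbb P\big(W(t)+V(W)(t)\in E\big)\le K(\Lambda)\,\mathrm{vol}\,E\tag{2.3}$$
for all $t\in(0,T]$, all $V\in\mathcal V(\Lambda)$ and all Borel sets $E\subseteq R^m$.

If $W$ is admissible and $g\in\mathcal C$ is deterministic, then $g+W$ is admissible with the same $K$. To see this, fix $t$ and apply (2.3) to the map $w\mapsto g(t)+V(g+w)$.

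**Lemma 2.3.** *Let $(\mathcal F_k)_{k\ge-1}$ be a filtration. For $k\ge0$, let $\zeta_k$ and $d_k$ be random vectors in $R^m$ with the following properties.*

- *$\zeta_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. Its coordinates are independent, with a common even density $p_k$ that is nonincreasing on $[0,\infty)$ and satisfies $p_k(0)\le\beta_k$.*
- *$d_k$ is $\mathcal F_{k-1}$-measurable, and $\|d_k\|\le\lambda_k$ for $k\ge1$.*

*Here $\beta_k$ and $\lambda_k$ are constants. If $\sum_{k\ge0}(\zeta_k+d_k)$ converges almost surely to $U$, then for every Borel set $E$,*
$$\mathbb P(U\in E)\le\beta_0^m\exp\Big(2m\sum_{k\ge1}\lambda_k\beta_k\Big)\mathrm{vol}\,E .$$

*Proof.* Let $U_k$ be the partial sums. The density of $U_0$ is at most $\beta_0^m$. For $k\ge1$, the conditional density of $\zeta_k+d_k$ given $\mathcal F_{k-1}$ is bounded by the deterministic function
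$$\hat p_k(u)=\prod_{i=1}^m p_k\big(\max\{|u_i|-\lambda_k,0\}\big),$$
whose integral is at most $(1+2\lambda_k\beta_k)^m$. Hence
$$\mathbb P(U_k\in E)\le\int\mathbb P(U_{k-1}\in E-u)\,\hat p_k(u)\,du .$$
By induction, the stated bound holds for every $U_k$. It passes to $U$ for open $E$ by Fatou's lemma, and then for Borel $E$ by outer regularity. $\square$

Let $\varphi(s)=\max\{0,1-|s|\}$, and let $\xi_{k,j}$ be independent and uniformly distributed on $[-1,1]^m$. For $\sigma>0$ define
$$W_\sigma(t)=\sigma\sum_{k=0}^\infty\frac{(k+1)^2}{4^k}\sum_{j=0}^{4^k}\xi_{k,j}\,\varphi(4^kt/T-j).\tag{2.4}$$
The inner sum interpolates the vectors $\xi_{k,j}$ linearly. So for $|t-s|\le r\le1/2$, every realization satisfies
$$\|W_\sigma(t)-W_\sigma(s)\|\le2\sqrt m\,\sigma\sum_{k\ge0}(k+1)^2\min\{4^{-k},r/T\}\le C\sigma r\log^3(1/r),\tag{2.5}$$
where $C$ depends only on $m$ and $T$.

For $\alpha<1$, the $k$th term of (2.4) has $\mathcal C^\alpha$ norm $O(\sigma(k+1)^24^{-k(1-\alpha)})$. Thus $\|W_\sigma\|_{\mathcal C^\alpha}\le C_\alpha\sigma$. Moreover, $W_\sigma$ depends continuously in $\mathcal C^\alpha$ on its coefficients, which range over a compact product space. Its law therefore has compact support in $\mathcal C^\alpha$.

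**Proposition 2.4.** *For every $\sigma>0$, the following inputs are admissible:*

*(1) the series $W_\sigma$, with $K(\Lambda)=\sigma^{-m}\exp(8m\Lambda T/\sigma)$;*

*(2) $\sigma(\xi+\mathsf B^\gamma)$, where $\mathsf B^\gamma$ is an $m$-dimensional fractional Brownian motion of any Hurst index $\gamma\in(0,1)$ and $\xi$ is an independent standard Gaussian vector.*

*Proof.* Fix $t\in(0,T]$ and $V\in\mathcal V(\Lambda)$. We write $V(s)$ for the value at time $s$ of $V$ applied to the random input.

(1) Choose the integer $j_k$ with $4^kt/T-j_k\in[-\frac12,\frac12)$. Let $\zeta_k$ be the term of $W_\sigma(t)$ with index $(k,j_k)$. The corresponding hat function is at least $\frac12$ at $t$. So $\zeta_k$ is uniform on a cube, and we may take $\beta_k=4^k/(\sigma(k+1)^2)$.

This hat function vanishes up to the time $s_k=T(j_k-1)4^{-k}$, and
$$\tfrac12T4^{-k}\le t-s_k<\tfrac32T4^{-k}.$$
In particular, $s_k$ increases to $t$. Let $\mathcal F_k$ be generated by all coefficients except the $\xi_{l,j_l}$ with $l>k$.

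The vector $V_k=V(\max\{s_k,0\})$ is $\mathcal F_{k-1}$-measurable. Indeed, it is deterministic if $s_k\le0$. Otherwise it depends only on $W_\sigma$ on $[0,s_k]$, where the hat functions with indices $(l,j_l)$, $l\ge k$, vanish. Put
$$d_0=V_0+W_\sigma(t)-\sum_{k\ge0}\zeta_k,\qquad d_k=V_k-V_{k-1}\quad(k\ge1).$$
Then $d_k$ is $\mathcal F_{k-1}$-measurable, $\sum_k(\zeta_k+d_k)=W_\sigma(t)+V(t)$, and we may take $\lambda_k=6\Lambda T4^{-k}$. Since $\sum_{k\ge1}\lambda_k\beta_k\le4\Lambda T/\sigma$, Lemma 2.3 gives the claim.

(2) We use the representation of Mandelbrot and Van Ness [16],
$$\mathsf B^\gamma(t)=c_\gamma\int_{-\infty}^0\big[(t-s)^{\gamma-\frac12}-(-s)^{\gamma-\frac12}\big]d\mathsf B(s)+c_\gamma\int_0^t(t-s)^{\gamma-\frac12}d\mathsf B(s),$$
where $\mathsf B$ is a two-sided Brownian motion. Put $s_k=t(1-2^{-k})$. Let $\mathcal F_{-1}$ be generated by $\mathsf B$ up to time $0$. For $k\ge0$, let $\mathcal F_k$ be generated by $\xi$ and by $\mathsf B$ up to time $s_k$. We complete these $\sigma$-fields and set
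$$\zeta_0=\sigma\xi,\qquad\zeta_k=\sigma c_\gamma\int_{s_{k-1}}^{s_k}(t-s)^{\gamma-\frac12}d\mathsf B(s)\quad(k\ge1).$$
Let $d_0$ be $V(0)$ plus $\sigma$ times the first term of the representation. Let $d_1=0$, and let $d_k=V(s_{k-1})-V(s_{k-2})$ for $k\ge2$.

Lemma 2.3 applies with $\beta_0=1/\sigma$ and, for $k\geq1$, with $\beta_k=C_\gamma\sigma^{-1}(t2^{-k})^{-\gamma}$ and $\lambda_k=2\Lambda t2^{-k}$. Because $\gamma<1$, the sum $\sum_{k\geq1}\lambda_k\beta_k$ is bounded uniformly in $t\le T$. $\square$

The next lemma allows the radius of the target ball to depend on the input.

**Lemma 2.5.** *Let $W$ be admissible and $V\in\mathcal V(\Lambda)$. Let $\delta:\mathcal C\to C([0,T];R)$ be causal, with nondecreasing $\Lambda$-Lipschitz paths that all start at the same value $\delta_0>0$. Then for $t\in(0,T]$, with $V$ and $\delta$ evaluated at $W$,*
$$\mathbb E\Big[\delta(t)^{-m}\,\mathbf 1\{\|W(t)+V(t)\|\le\delta(t)\}\Big]\le2^mv_mK(3\Lambda).$$

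*Proof.* Put $U=W(t)+V(t)$. For each $e\in\mathbb B_2$, the map $V+\delta e$ belongs to $\mathcal V(3\Lambda)$. By (2.3) and Fubini's theorem,
$$\mathbb E\,\mathrm{vol}\{e\in\mathbb B_2:\|U+\delta(t)e\|\le\delta_0\}\le2^mv_m\cdot K(3\Lambda)v_m\delta_0^m .$$
When $\|U\|\le\delta(t)$, the set in braces is the whole ball with center $-U/\delta(t)$ and radius $\delta_0/\delta(t)\le1$. Its volume is then $v_m\delta_0^m\delta(t)^{-m}$. Dividing by $v_m\delta_0^m$ completes the proof. $\square$

### 2.3. The error bound.

Assume (A1)–(A3). Fix $R\ge1$ with $\Omega\subseteq\mathbb B_R$, and put
$$f_0=\max_{[0,T]\times\Omega}\|F(t,0,y)\|,\qquad\rho=(\|x^0\|+1+2Tf_0)e^{2LT}.$$
By Gronwall's inequality, every $\varepsilon$-solution with $\varepsilon\le1$ satisfies $\|x\|_C\le\rho$, whatever the input. Let $\Gamma\ge1$ bound $\|F\|$ and $\|G\|$ on $[0,T]\times\mathbb B_\rho\times\Omega$.

We estimate the mean of the logarithm of the error amplification. This device comes from Crippa and De Lellis [7], and Champagnat and Jabin [3] used it for stochastic equations. Here we apply it to the radius of a tube that contains all approximate solutions, causal or not.

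**Theorem 2.6.** *Assume (A1)–(A3). There are Borel functions $\kappa_\varepsilon:\mathcal C\to[1,\infty)$, $0<\varepsilon\le1$, and a Borel set $\mathcal W\subseteq\mathcal C$, depending only on $F,G,\Omega,x^0,T$, with the following properties.*

*(1) For every $w\in\mathcal C$, the set $\mathcal S_\varepsilon(w)$ is nonempty and $\Delta(\varepsilon,w)\le\kappa_\varepsilon(w)\,\varepsilon$.*

*(2) For every admissible $W$ and every $b>0$,*
$$C_b:=\sup_{0<\varepsilon\le1}\mathbb E\big[\mathbf 1\{\|W\|_C\le b\}\log\kappa_\varepsilon(W)\big]<\infty.\tag{2.6}$$

*(3) Every admissible $W$ lies in $\mathcal W$ almost surely. For $w\in\mathcal W$, the DVI (1.1) is well posed at $w$, and $\Delta(\varepsilon,w)=O(\varepsilon^\theta)$ as $\varepsilon\downarrow0$ for every $\theta<1$.*

*Proof.* **Step 1: a causal approximate solution.** Put $\mu=\varepsilon/(2R)$ and $\tau=\varepsilon/(2L\Gamma(1+T))$. By Lemma 2.1(1), the set $\mathrm{SOL}(\Omega,G(t,x,\cdot)+q+\mu I)$ consists of one point $S_\mu(t,x,q)$. The map $S_\mu$ has a closed graph and takes values in a compact set, so it is continuous.

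Set $X(t)=x^0$ for $t\le0$. On successive intervals of length $\tau$, define
$$Y(t)=S_\mu(t,X(t-\tau),w(t)),\qquad X(t)=x^0+\int_0^tF(s,X(s-\tau),Y(s))\,ds .$$
The map $w\mapsto X$ is continuous and causal. Gronwall's inequality, applied to $\max_{s\le t}\|X(s)\|$, gives $\|X\|_C\le\rho$. Hence $X$ is $\Gamma$-Lipschitz. The two residuals in (1.4) are at most $TL\Gamma\tau$ and $L\Gamma\tau+\mu R$. Thus $(X,Y)\in\mathcal S_\varepsilon(w)$.

**Step 2: a causal tube containing all $\varepsilon$-solutions.** Let $\Psi(t,x,\cdot)$ be the normal map of $G(t,x,\cdot)$, and put
$$Z_t(r)=\{z:\|\Psi(t,X(t),z)+w(t)\|\le r\},\qquad D_t(r)=\mathrm{diam}\,Z_t(r).$$
The set-valued map $(t,r,w)\mapsto Z_t(r)$ has nonempty values, is locally bounded and has a closed graph. Hence $D_t(r)$ is upper semicontinuous in $(t,r,w)$, and in particular Borel. It is nondecreasing in $r$.

For an arbitrary $(x,y)\in\mathcal S_\varepsilon(w)$, define
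$$u(t)=2\varepsilon+L\int_0^t\big(\|x(s)-X(s)\|+\|y(s)-Y(s)\|\big)\,ds .$$
The first line of (1.4) gives $\|x(t)-X(t)\|\le u(t)$. By the second line, for almost every $t$, both $y(t)$ and $Y(t)$ have residual at most $\varepsilon+Lu(t)\le2Lu(t)$ for the function $G(t,X(t),\cdot)+w(t)$. By (2.1), they lie in $\Pi_\Omega Z_t(2Lu(t))$. With $a=2L(\rho+R)$, it follows that almost everywhere
$$\dot u(t)\le\psi(t,u(t)),\qquad\text{where}\quad\psi(t,r)=\min\{a,\ Lr+LD_t(2Lr)\}.$$

The function $\psi$ may be discontinuous in $r$, so we replace it by
$$\bar\psi(t,r)=\frac1r\int_r^{2r}\psi(t,s)\,ds .$$
Then $\psi(t,r)\le\bar\psi(t,r)\le\psi(t,2r)\le a$, and $\bar\psi(t,\cdot)$ is $(a/\varepsilon)$-Lipschitz on $[2\varepsilon,\infty)$. Let $\delta$ be the unique absolutely continuous solution of
$$\dot\delta(t)=\bar\psi(t,\delta(t)),\qquad\delta(0)=2\varepsilon.\tag{2.7}$$
It is nondecreasing and $a$-Lipschitz. Each Picard iterate of (2.7) is a Borel and causal function of $w$, so the same is true of $\delta$.

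The function $(u-\delta)^+$ vanishes at $0$, and its derivative is at most $(a/\varepsilon)(u-\delta)^+$ almost everywhere. Hence $u\le\delta$, and
$$\|x-X\|_C+\|y-Y\|_{L^1}\le2u(T)\le2\delta(T).$$
Since $\delta$ does not depend on $(x,y)$, statement (1) holds with $\kappa_\varepsilon(w)=4\delta(T)/\varepsilon$.

**Step 3: the mean growth of the tube.** From (2.7),
$$\log\kappa_\varepsilon=\log8+\int_0^T\frac{\dot\delta(t)}{\delta(t)}\,dt\le\log8+2LT+L\int_0^T\frac{D_t(4L\delta(t))}{\delta(t)}\,dt.\tag{2.8}$$
Put $\hat\delta=4L(L+2)\delta$ and $c_1=4L(L+2)^m/v_{m-1}$. Applying (2.2) with $r=4L\delta(t)$ gives
$$\frac{D_t(4L\delta(t))}{\delta(t)}\le c_1\,\hat\delta(t)^{-m}\,\mathrm{vol}\,Z_t(\hat\delta(t)).$$
If $\|w\|_C\le b$, then $Z_t(\hat\delta(t))\subseteq\mathbb B_{\rho_b}$, where $\rho_b=R+\Gamma+b+4L(L+2)(2+aT)$. Now take $w=W$. By Tonelli's theorem,
$$\mathbb E\Big[\mathbf 1\{\|W\|_C\le b\}\frac{D_t(4L\delta(t))}{\delta(t)}\Big]\le c_1\int_{\mathbb B_{\rho_b}}\mathbb E\Big[\hat\delta(t)^{-m}\mathbf 1\{\|W(t)+\Psi(t,X(t),z)\|\le\hat\delta(t)\}\Big]dz .$$

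Fix $t$ and $z$, and consider the path $s\mapsto\Psi(t,X(s),z)$. It is causal and $L\Gamma$-Lipschitz, and it starts at the deterministic point $\Psi(t,x^0,z)$. Lemma 2.5 applies to this path and to $\hat\delta$, with $\Lambda=\max\{L\Gamma,4L(L+2)a\}$. It bounds the last expectation by $2^mv_mK(3\Lambda)$. Inserting this into (2.8) gives
$$C_b\le\log8+2LT+LTc_1\,2^mv_m^2\,\rho_b^m\,K(3\Lambda).$$
None of these constants depends on $\varepsilon$, so (2) is proved.

**Step 4: the almost sure rate.** Put $\varepsilon_k=\exp(-k^3)$ and
$$\mathcal W=\{w\in\mathcal C:\ \log\kappa_{\varepsilon_k}(w)\le k^2\text{ for all large }k\}.$$
By (2.6) and Markov's inequality,
$$\mathbb P\big(\|W\|_C\le b,\ \log\kappa_{\varepsilon_k}(W)>k^2\big)\le C_b/k^2 .$$
The Borel–Cantelli lemma, applied for each integer $b$, gives $\mathbb P(W\in\mathcal W)=1$.

Let $w\in\mathcal W$, and let $\varepsilon_{k+1}\le\varepsilon\le\varepsilon_k$ with $k$ large. Then
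$$\Delta(\varepsilon,w)\le\Delta(\varepsilon_k,w)\le e^{k^2-k^3}\le\varepsilon\,e^{8k^2}\le\varepsilon\exp\big(8|\log\varepsilon|^{2/3}\big).$$
This is $O(\varepsilon^\theta)$ for every $\theta<1$.

**Step 5: existence and uniqueness.** Let $w$ be any input with $\Delta(\varepsilon,w)\to0$. By Step 1, we can choose $(x_k,y_k)\in\mathcal S_{1/k}(w)$. These sets are nested, so the sequence is Cauchy in $C\times L^1$. Let $(x^*,y^*)$ be its limit.

The integral equation passes to the limit by (A1). A subsequence of $y_k$ converges almost everywhere, and the graph of $\mathcal N_\Omega$ is closed. Hence $y^*(t)$ solves the variational inequality for almost every $t$, and $(x^*,y^*)$ is a weak solution. It is the only one, because $\mathcal S_0(w)\subseteq\mathcal S_\varepsilon(w)$ for every $\varepsilon$. $\square$

A Borel subset $E$ of a Banach space is *prevalent* if there is a compactly supported probability measure that gives full measure to every translate of $E$ [15]. A property that holds on a prevalent set is said to hold for *almost every* element. In finite dimensions this agrees with the Lebesgue notion.

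**Corollary 2.7.** *Assume (A1)–(A3), fix $x^0$, and let $\alpha\in[0,1)$. Then $\mathcal W\cap\mathcal C^\alpha$ is prevalent in $\mathcal C^\alpha$. Moreover, the inputs at which (1.1) is well posed form a dense $G_\delta$ subset of $\mathcal C^\alpha$.*

*Proof.* For every $g\in\mathcal C^\alpha$, the input $g+W_\sigma$ is admissible, so it belongs to $\mathcal W$ almost surely. The law of $W_\sigma$ has compact support in $\mathcal C^\alpha$, which proves prevalence. Letting $\sigma\downarrow0$ proves density.

By Step 5, the set of well-posed inputs is the intersection over $j$ of the sets
$$\{w:\ \Delta(\varepsilon,w)<1/j\text{ for some }\varepsilon>0\}.$$
Each of them is open, since $\|w'-w\|_C\le\varepsilon/2$ implies $\mathcal S_{\varepsilon/2}(w')\subseteq\mathcal S_\varepsilon(w)$. $\square$

**Remark 2.1.** Suppose that $w$, $x^0$, $F$ and $G$ are each perturbed by at most $\eta$ in the uniform norm. Every weak solution of the perturbed problem is then an $O(\eta)$-solution of (1.1). For $w\in\mathcal W$, it therefore lies within $O(\eta^\theta)$ of $(x^*,y^*)$. The perturbed problem need not satisfy (A2).

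### 2.4. Necessity of the $P_0$ property.

A *restriction* of (1.1) is a DVI with the same $F$ and $G$, posed on an interval $[t',t'']\subseteq[0,T]$ with $t'<t''$. Its initial state is arbitrary, and its feasible set is a product $\Omega'=\prod_\nu\Omega'_\nu$ of nonempty compact convex sets $\Omega'_\nu\subseteq\Omega_\nu$.

**Theorem 2.8.** *Under (A1) and (A3), the following are equivalent.*

*(1) Assumption (A2) holds.*

*(2) Every restriction is well posed for almost every $\alpha$-Hölder input, for each $\alpha\in[0,1)$.*

*(3) Every restriction has at most one weak solution for a set of inputs that is dense in the uniform norm.*

*Proof.* Restrictions inherit (A2), so (1) implies (2) by Corollary 2.7. Prevalent sets are dense, so (2) implies (3).

Suppose that (A2) fails. Then there are $t'$, $x'$ and distinct $y,v\in\Omega$ such that $H=G(t',x',\cdot)$ satisfies
$$(y_\nu-v_\nu)^T(H_\nu(y)-H_\nu(v))<0\quad\text{whenever }y_\nu\ne v_\nu .$$
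By continuity, we may assume that $t'<T$. Let $\Omega'_\nu$ be the segment joining $y_\nu$ and $v_\nu$, and put $q=-\frac12(H(y)+H(v))$. Whenever $y_\nu\ne v_\nu$, we have
$$(v_\nu-y_\nu)^T(H_\nu(y)+q_\nu)>0,\qquad(y_\nu-v_\nu)^T(H_\nu(v)+q_\nu)>0 .$$
These inequalities are strict. So there is $\eta>0$ such that both $y$ and $v$ belong to $\mathrm{SOL}(\Omega',G(t,x,\cdot)+\tilde q)$ whenever $|t-t'|$, $\|x-x'\|$ and $\|\tilde q-q\|$ are less than $\eta$.

Solve $\dot x=F(t,x,y)$ and $\dot x=F(t,x,v)$ with $x(t')=x'$. On a short interval $[t',t'']$, both trajectories stay in the above neighborhood. They give two distinct weak solutions of the restriction for every input with $\|w-q\|_C<\eta$. Thus (3) fails. $\square$

## 3. Regularized time-stepping method.

### 3.1. Convergence analysis.

A *run* is any finite sequence satisfying (1.3). We allow $\mu=0$, and we allow any choice when a step has several solutions. Let $x^h_\mu$ be the piecewise linear interpolant of the states, and let $y^h_\mu(t)=y^{i+1}$ on $(t_i,t_{i+1}]$. Let $\omega(h)$ be the supremum of
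$$\|F(t,x,y)-F(s,x,y)\|+\|G(t,x,y)-G(s,x,y)\|+\|w(t)-w(s)\|$$
over $|t-s|\le h$, $x\in\mathbb B_\rho$ and $y\in\Omega$.

**Lemma 3.1.** *Assume (A1) and (A3), and let $hL\le1/2$ and $\mu\ge0$. Then a run exists. For every run, $(x^h_\mu,y^h_\mu)$ is an $\varepsilon$-solution with*
$$\varepsilon=(1+T)\big(L\Gamma h+\omega(h)\big)+R\mu.\tag{3.1}$$

*Proof.* By the contraction principle, the first line of (1.3) defines $x^{i+1}$ as a continuous function of $y^{i+1}$. The second line is then a variational inequality with a continuous function on a compact convex set, so it has a solution.

We have $\|x^{i+1}-x^i\|\le h(f_0+L\|x^i\|+L\|x^{i+1}-x^i\|)$, and hence $\|x^{i+1}-x^i\|\le2h(f_0+L\|x^i\|)$. The discrete Gronwall inequality gives $\|x^i\|\le\rho$. It follows that $\|x^{i+1}-x^i\|\le\Gamma h$.

For $t\in(t_i,t_{i+1})$, the points $x^h_\mu(t)$, $x^{i+1}$ and $\vartheta x^i+(1-\vartheta)x^{i+1}$ lie on a segment of length at most $\Gamma h$. Therefore
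$$\|\dot x^h_\mu(t)-F(t,x^h_\mu(t),y^h_\mu(t))\|\le L\Gamma h+\omega(h),$$
and the second residual in (1.4) is at most $L\Gamma h+\omega(h)+R\mu$. $\square$

If (1.1) is well posed at $w$ with solution $(x^*,y^*)$, define
$$e(h,\mu)=\sup\big\{\|x^h_\mu-x^*\|_C+\|y^h_\mu-y^*\|_{L^1}\big\},$$
where the supremum is over all runs and all $\vartheta\in[0,1]$.

**Theorem 3.2.** *Assume (A1)–(A3).*

*(1) If (1.1) is well posed at $w$, and in particular if $w\in\mathcal W$, then $e(h,\mu)\to0$ as $(h,\mu)\to(0,0)$. Moreover, $y^h_\mu\to y^*$ in $L^p$ for every $p\in[1,\infty)$.*

*Assume in addition that $F$ and $G$ are Lipschitz in $t$ on $[0,T]\times\mathbb B_\rho\times\Omega$.*

*(2) If $0<\alpha<1$ and $w\in\mathcal W\cap\mathcal C^\alpha$, then $e(h,\mu)=O((h^\alpha+\mu)^\theta)$ for every $\theta<1$.*

*(3) Let $w=g+W_\sigma$, where $g$ is deterministic and Lipschitz and $\sigma>0$. Almost surely, $e(h,\mu)=O((h+\mu)^\theta)$ for every $\theta<1$. There is also a constant $C$ such that, for all sufficiently small $h,\mu$ and all $\lambda>1$,*
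$$e(h,\mu)\le\lambda\big(h\log^3(1/h)+\mu\big)$$
*outside an event of probability at most $C/\log\lambda$.*

*Proof.* By Lemma 3.1, $e(h,\mu)\le\Delta(\varepsilon,w)$ with $\varepsilon$ given by (3.1). Also, $\|y^h_\mu-y^*\|_{L^p}^p\le(2R)^{p-1}e(h,\mu)$. This proves (1). In (2) we have $\varepsilon=O(h^\alpha+\mu)$, and Theorem 2.6(3) applies.

In (3), the input is admissible and is bounded by a deterministic constant $b$. By (2.5), the quantity (3.1) is at most
$$\varepsilon'=c_0\big(h\log^3(1/h)+\mu\big)$$
for a deterministic $c_0\ge1$. The almost sure rate follows from Theorem 2.6(3). When $\varepsilon'\le1$, we also have $e(h,\mu)\le\kappa_{\varepsilon'}(w)\varepsilon'$ almost surely. By (2.6) and Markov's inequality,
$$\mathbb P\big(c_0\kappa_{\varepsilon'}(w)>\lambda\big)\le(C_b+\log c_0)/\log\lambda .\qquad\square$$

**Remark 3.1.** The regularized DVI of [4] is (1.1) with $G+\mu I$ in place of $G$. It has a solution $(x_\mu,y_\mu)$ by Peano's theorem, and every such solution lies in $\mathcal S_{R\mu}(w)$. For $w\in\mathcal W$, the whole family therefore converges, with error $O(\mu^\theta)$. Thus the strong convergence assumed in [4, Theorems 2.8(1) and 3.2] holds for almost every input under (A1)–(A3).

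For an admissible input, Fatou's lemma and (2.6) also give $\liminf_{\mu\downarrow0}\|x_\mu-x^*\|_C/\mu<\infty$ almost surely. So the rate condition (2.14) of [4] holds along a sequence that depends on the input.

**Remark 3.2.** The case $\mu=0$ covers the unregularized method with any selection rule, including the least-norm rule of [13]. Our constants are not uniform as $\sigma\downarrow0$.

### 3.2. Unbounded sets and linear complementarity systems.

We now drop (A3). For $R>0$, put $\Omega^R=\prod_\nu\{y_\nu\in\Omega_\nu:\|y_\nu\|\le R+1\}$.

**Lemma 3.3.** *Let $H$ be a continuous $P_0$-function on $\Omega$. Suppose that $P(\eta)$ contains a point of norm less than $R$ and no point of norm $R$. Then for $0\le r\le\eta$, the sets $P(r)$ for $\Omega$ and for $\Omega^R$ coincide, and all their points have norm less than $R$.*

*Proof.* For $R'\ge R$, let $P^{R'}(r)$ be the set corresponding to $\Omega^{R'}$. The normal cones of $\Omega$ and $\Omega^{R'}$ agree at points of $\mathbb B_{R'}$, so $P(r)$ and $P^{R'}(r)$ agree there.

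By Lemma 2.1(2), $P^{R'}(\eta)$ is connected. It contains a point of norm less than $R$ and none of norm $R$, so all its points have norm less than $R$. Every point of $P(\eta)$ belongs to $P^{R'}(\eta)$ for large $R'$, and hence also has norm less than $R$. The claim follows. $\square$

**Theorem 3.4.** *Assume (A1), (A2) and one of the following conditions.*

*(a) $\mathrm{SOL}(\Omega,G(0,x^0,\cdot))$ is nonempty and bounded.*

*(b) There is $c>0$ such that, for all $(t,x,q)$, the set $\mathrm{SOL}(\Omega,G(t,x,\cdot)+q)$ is nonempty and its points satisfy $\|y\|\le c(1+\|x\|+\|q\|)$.*

*Then there are $T_0,b,R,\varepsilon_0>0$ such that the DVIs over $\Omega$ and over $\Omega^R$ have the same $\varepsilon$-solutions on $[0,T_0]$ whenever $\|w\|_C\le b$ and $0\le\varepsilon\le\varepsilon_0$. In case (b), one can take $T_0=T$ and any $b$, with $R$ depending on $b$.*

*Consequently, for each $\alpha\in[0,1)$ and almost every $\alpha$-Hölder input with $\|w\|_C\le b$, the DVI over $\Omega$ is well posed on $[0,T_0]$, with $\Delta(\varepsilon,w)=O(\varepsilon^\theta)$ for all $\theta<1$. The method (1.3), run over $\Omega^R$, converges to its solution as in Theorem 3.2.*

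*Proof.* (a) Choose $R$ larger than the norm of every point of $\mathrm{SOL}(\Omega,G(0,x^0,\cdot))$, and let $y^0$ be such a point. The sphere of radius $R$ is compact and the graph of $\mathcal N_\Omega$ is closed. So there is $\eta>0$ such that the set $P(\eta)$ of $G(t,x,\cdot)+q$ has no point of norm $R$ when $t,\|x-x^0\|,\|q\|\le\eta$.

Choose $b\in(0,\eta]$ so small that this set contains $y^0$ when $t,\|x-x^0\|,\|q\|\le b$. Lemma 3.3 applies at all such $(t,x,q)$. Let $\Gamma_0\ge1$ bound $\|F(t,x,y)\|$ for these $(t,x)$ and for $y\in\Omega\cap\mathbb B_R$. Put
$$\varepsilon_0=b/3,\qquad T_0=\min\{T,\ b,\ b/(3\Gamma_0)\}.$$

Consider an $\varepsilon$-solution of either problem. It satisfies $\|x(0)-x^0\|\le b/3$. As long as $\|x(t)-x^0\|\le b$, Lemma 3.3 gives $\|y\|<R$ almost everywhere, and hence $\|x(t)-x^0\|\le\varepsilon_0+\Gamma_0T_0\le2b/3$. By continuity, this bound holds on all of $[0,T_0]$. Lemma 3.3 now shows that the pair is an $\varepsilon$-solution of both problems.

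(b) Take $\varepsilon_0=\eta=1$. For $\|q\|\le b$, the set $P(1)$ of $G(t,x,\cdot)+q$ is nonempty, and its points satisfy $\|y\|\le c(2+b+\|x\|)$. By Gronwall's inequality, there is $\rho_1\ge\|x^0\|+1$ that bounds the state of every $1$-solution over $\Omega$, on every initial subinterval.

Choose $R>c(3+b+\rho_1)$. Then Lemma 3.3 applies whenever $\|x\|\le\rho_1+1$. So an $\varepsilon$-solution over $\Omega$ is also one over $\Omega^R$. Conversely, an $\varepsilon$-solution over $\Omega^R$ is one over $\Omega$ until $\|x\|$ reaches $\rho_1+1$. By the choice of $\rho_1$, this never happens.

The final assertions follow by applying Theorem 2.6, Corollary 2.7 and Theorem 3.2 over $\Omega^R$. $\square$

Recall that $M$ is an $R_0$-matrix if $y=0$ is the only solution of $0\le y\perp My\ge0$.

**Corollary 3.5.** *Let $M$ be a $P_0$-matrix and an $R_0$-matrix, let $f$ be continuous, and let $A,B,Q,x^0,T$ be arbitrary. For each $\alpha\in[0,1)$, the LCS (1.2) is well posed on $[0,T]$ for almost every $w\in\mathcal C^\alpha$, with $\Delta(\varepsilon,w)=O(\varepsilon^\theta)$ for all $\theta<1$.*

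*Proof.* For $M\in P_0\cap R_0$, the problem $0\le y\perp My+q\ge0$ is solvable for every $q$ [6, Section 3.9]. Its solutions satisfy $\|y\|\le c\|q\|$ for some $c$. Otherwise, normalizing a sequence of solutions and passing to a limit would contradict the $R_0$ property. Hence condition (b) holds. Apply Theorem 3.4 for each integer $b$, and use that a countable intersection of prevalent sets is prevalent [15]. $\square$

## 4. Examples.

Let $\mathcal U$ be the set of inputs whose uniform norm and Lipschitz constant are both at most $1/100$. It contains a ball of the space of Lipschitz inputs, so it meets every prevalent subset and every dense subset of that space. The first two examples show that the results above do not extend to $\alpha=1$. In both, $G$ is independent of $y$, so the variational inequality is monotone and (A1)–(A3) hold.

In the first example, the regularized multiplier oscillates inside the boundary layer. This mechanism is known from the study of regularized discontinuous systems [12].

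**Example 4.1** (the method misses the only solution). Let $T=1$, let $\Omega$ be the closed unit disc in $R^2$, and write $x=(p,x_3)\in R^2\times R$. Let $J$ be the rotation by $\pi/2$, and put
$$\phi(y)=Jy+\big(\|y\|^2-\tfrac14\big)y,\qquad F=(\phi(y),\|y\|),\qquad G=p,\qquad x^0=(\tfrac14,0,0).$$
*For every $w\in\mathcal U$, the DVI has exactly one weak solution $(x^*,y^*)$. Every run with $0<\mu\le1/2$ and $h\le\mu/8$ satisfies $\|x^h_\mu-x^*\|_C\ge3/50$.*

*Proof.* Put $u=p+w$. Where $u\ne0$, the variational inequality forces $y=-u/\|u\|$, and
$$\frac d{dt}\|u\|=-\frac34-y^T\dot w\le-0.74 .$$
Since $0.24\le\|u(0)\|\le0.26$, the function $u$ reaches zero before time $1/2$ and remains there. Until then, the state solves a locally Lipschitz differential equation.

Afterwards, the DVI requires $\phi(y)=-\dot w$. Since $\|\phi(y)\|\ge\|y\|$, this gives $\|y\|\le1/100$. The equation can be written as
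$$y=J\big(\dot w+(\|y\|^2-\tfrac14)y\big),$$
and the right-hand side is a contraction of $\mathbb B_{1/10}$ into itself. So it has exactly one solution, which depends continuously on $\dot w$. The weak solution therefore exists and is unique, and
$$x^*_3(1)-x^*_3(\tfrac12)\le\tfrac1{200}.\tag{4.1}$$

For a run, put $u^i=p^i+w(t_i)$ and $\lambda=h/\mu\le1/8$. Then $y^i=\Pi_\Omega(-u^i/\mu)$ for $i\ge1$. We claim that $\|u^i\|\ge\mu/4$ for all $i$. This holds for $i=0$.

Suppose that it holds for $i$ and fails for $i+1$. Then $y=y^{i+1}=-u^{i+1}/\mu$ has norm $r<1/4$, and
$$u^i=-\mu\big(y+\lambda\phi(y)\big)-\big(w(t_{i+1})-w(t_i)\big).$$
Moreover,
$$\|y+\lambda\phi(y)\|^2=r^2\Big[\big(1-\lambda(\tfrac14-r^2)\big)^2+\lambda^2\Big]\le r^2\Big[\big(1-\tfrac{3\lambda}{16}\big)^2+\lambda^2\Big]\le r^2\big(1-\tfrac\lambda{10}\big)^2 .$$
Hence $\|u^i\|/\mu\le\frac14(1-\frac\lambda{10})+\frac\lambda{100}<\frac14$, a contradiction.

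Thus $\|y^i\|\ge1/4$ for all $i\ge1$. The third component of $x^h_\mu$ therefore increases by at least $1/8$ on $[\frac12,1]$. Comparing with (4.1) gives the stated bound. $\square$

In particular, the strong convergence hypothesis of [4, Theorem 3.2] cannot simply be deleted, even after a generic Lipschitz perturbation of the input.

**Example 4.2** (uniqueness fails). Let $T=2$, $\Omega=[-1,1]^2$ and $x^0=0$, with
$$F=y_1y_2,\qquad G=(x,\ t-1)^T .$$
*For every $w\in\mathcal U$, the DVI has a continuum of weak solutions.*

*Proof.* The function $t-1+w_2(t)$ is strictly increasing and vanishes at some $t_*\in[0.99,1.01]$. Hence $y_2=1$ before $t_*$ and $y_2=-1$ after it. Put $u=x+w_1$. Then $y_1=-\mathrm{sign}\,u$ where $u\ne0$, and $y_1\in[-1,1]$ is free where $u=0$.

Before $t_*$ we have $\dot u=y_1+\dot w_1$. So $u$ reaches zero by time $1/99$ and stays there until $t_*$. After $t_*$ we have $\dot u=-y_1+\dot w_1$. For any $s\in[t_*,2)$, take $y_1=\dot w_1$ on $(t_*,s)$ and $y_1=-1$ on $(s,2]$. Then $u=0$ on $[t_*,s]$ and $u>0$ afterwards. Each $s$ gives a different weak solution. $\square$

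**Example 4.3** (the order cannot exceed one). Let $\Omega=[0,2]$, $F=y$ and $G=y-1$. For every input with $\|w\|_C\le1/2$, we have $y^*=1-w$ and $y_\mu=(1-w)/(1+\mu)$. Hence
$$x^*(T)-x_\mu(T)\ge\frac{T\mu}{2(1+\mu)} .$$
So no bound $\Delta(\varepsilon,w)=o(\varepsilon)$ can hold for almost every input.
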